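# A Short Proof that Three Upper Bounds for Quadratic 0–1 Maximization Coincide

Claude

*Autonomous unpublished manuscript*

## Abstract

For a quadratic pseudo-Boolean function of $n$ variables and for $2\le k\le n$, Boros, Crama and Hammer defined three upper bounds $C_k$, $M_k$ and $L_k$ on its maximum, and proved that they are equal. Their proof relies on the finite generation of a polyhedral cone and on linear programming duality.

We give a short, self-contained proof that uses neither, and that also shows that the optima defining the three bounds are attained. It consists in splitting the function, shifted by a constant, into pieces of $k$ variables whose positive parts have the least sum of squares.

## 1 Introduction

A map $f:\{0,1\}^n\to\mathbf R$ is a *quadratic pseudo-Boolean function* if it is a linear combination of the *monomials* $1$, $x_i$ and $x_ix_j$ $(i<j)$. The coefficients are then unique. We call $f$ *linear* if no product $x_ix_j$ occurs in it, and *purely quadratic* if only such products occur.

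Hammer, Hansen and Simeone [4] bounded the maximum of such a function by complementation, by majorization and by linearization, and found the same value each time. Boros, Crama and Hammer [1] extended the three methods to sequences of bounds $C_k$, $M_k$, $L_k$ $(2\le k\le n)$. Their main theorem states that $C_k=M_k=L_k$.

The proof in [1], the only one for general $k$ of which we are aware, first obtains a finite basis of the cone generated by the nonnegative quadratic functions of $k$ variables. It then reformulates $C_k$ in a lemma, compares $C_k$ with $M_k$ in both directions, and compares $C_k$ with $L_k$ in both directions, using linear programming duality.

In this paper we obtain both equalities from one extremal choice. Write $f-c$ as a sum of quadratic functions of $k$ variables each, so that the sum of the squares of their positive values is least. If no positive value remains, the pieces certify the bound $c$ for both complementation and majorization. Otherwise their positive parts, used as weights, give a feasible point of the linearization whose value exceeds $c$. We need no basis, no duality or separation theorem, and no result of [1]. The only tools are the existence of extrema on a compact set and the vanishing of the derivative at a minimum.

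The ingredients have earlier sources. Least squares and quadratic penalties are a known route to theorems of the alternative and to duality [2, 3, 7]. For general linear systems, the existence of the minimizer, or the closedness of a cone, needs an argument of its own (see [2, 6]). Here it takes one sentence, because the pieces have a fixed sum. Moving terms between the pieces of an objective function is standard in the study of graphical models [8]. The closest argument is that of Johnson, Malioutov and Willsky [5], who smooth a bound of this kind by exponentials, read the optimality conditions as equalities of moments, and let the smoothing tend to zero. Our penalty vanishes exactly on the nonpositive numbers, so no limit is required. What we contribute is the combination of these ideas into a direct proof of the theorem of [1].

Sections 2 and 3 recall the first two bounds. Section 4 recalls the third and proves the theorem. Section 5 notes that the same proof gives an explicit linear program for the common value.

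## 2 Complementation

Throughout, $f$ is a quadratic pseudo-Boolean function of $n$ variables, and $2\le k\le n$. The letters $S$ and $T$ range over the $k$-element subsets of $\{1,\dots,n\}$. Sums and maxima over $x$ are taken over $\{0,1\}^n$.

Let $\mathcal Q_S$ be the vector space spanned by the monomials that involve only variables $x_i$ with $i\in S$. Since $k\ge2$, every monomial belongs to some $\mathcal Q_S$. The cone generated by the nonnegative quadratic functions of at most $k$ variables is

$$\mathcal P_k=\Big\{\sum_S g_S \;\Big|\; g_S\in\mathcal Q_S,\ g_S\ge0\Big\},$$

and the *complementation bound* is

$$C_k\stackrel{\rm def}{=}\min\{c\in\mathbf R\mid c-f\in\mathcal P_k\}. \tag{2.1}$$

The attainment of this minimum, and of the one in (3.1) below, is part of Theorem 4.1.

The cones $\mathcal P_k$ increase with $k$, and $\mathcal P_n$ contains every nonnegative quadratic function. Hence $\max_x f(x)=C_n\le\dots\le C_2$. A nonnegative function of $x_i$ and $x_j$ is a nonnegative combination of $x_ix_j$, $x_i(1-x_j)$, $(1-x_i)x_j$ and $(1-x_i)(1-x_j)$, so $C_2$ is the bound of [4].

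## 3 Majorization

Write $f=l+\sum_{j\in J}f_j$, where $J$ is finite, $l$ is linear, and each $f_j$ is a purely quadratic function in some space $\mathcal Q_{S_j}$. Replacing each $f_j$ by a linear function $l_j\in\mathcal Q_{S_j}$ with $l_j\ge f_j$ gives a linear majorant $p=l+\sum_j l_j$ of $f$. Let $\mathcal M^k(f)$ be the set of all majorants that arise from such choices. The *majorization bound* is

$$M_k\stackrel{\rm def}{=}\min_{p\in\mathcal M^k(f)}\ \max_x\,p(x). \tag{3.1}$$

The next observation is implicit in Section 3 of [1].

**Remark 3.1** *A linear function $p$ belongs to $\mathcal M^k(f)$ if and only if $p-f\in\mathcal P_k$.*

**Proof.** If $p\in\mathcal M^k(f)$, then $p-f=\sum_j(l_j-f_j)\in\mathcal P_k$. Conversely, let $p-f=\sum_Sg_S$ with $0\le g_S\in\mathcal Q_S$. Write $g_S=l_S-f_S$, with $l_S\in\mathcal Q_S$ linear and $f_S\in\mathcal Q_S$ purely quadratic. Then $l_S\ge f_S$, and replacing each $f_S$ by $l_S$ in $f=(p-\sum_Sl_S)+\sum_Sf_S$ gives $p$. □

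Thus (2.1) and (3.1) both minimize $\max_xp(x)$ subject to $p-f\in\mathcal P_k$. The first does so over constant functions $p$, the second over linear ones.

## 4 Linearization

Consider points $z\in\mathbf R^{n+\binom n2}$, with a coordinate $z_i$ for each monomial $x_i$ and a coordinate $z_{ij}$ for each monomial $x_ix_j$. The *linearization* of $g=q_0+\sum_i q_ix_i+\sum_{i<j}q_{ij}x_ix_j$ is

$$\mathbf L_g(z)=q_0+\sum_iq_iz_i+\sum_{i<j}q_{ij}z_{ij}.$$

Put

$$\mathbf{SL}^{[k]}\stackrel{\rm def}{=}\{z\mid \mathbf L_g(z)\ge0\text{ for all }g\in\mathcal P_k\},\qquad L_k\stackrel{\rm def}{=}\max_{z\in\mathbf{SL}^{[k]}}\mathbf L_f(z). \tag{4.1}$$

In [1] the inequalities are imposed for $g$ in a generating set of $\mathcal P_k$. This defines the same set, because $\mathbf L_g(z)$ is linear in $g$.

The set $\mathbf{SL}^{[k]}$ is closed and contains the origin. It lies in the unit cube, since $m$ and $1-m$ belong to $\mathcal P_k$ for every monomial $m$. So the maximum in (4.1) is attained.

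**Theorem 4.1** (Boros, Crama and Hammer [1]) *For every quadratic pseudo-Boolean function $f$ of $n$ variables and every $2\le k\le n$, the minima in (2.1) and (3.1) are attained, and $C_k=M_k=L_k$.*

The theorem rests on the following lemma. We write $a^+=\max(a,0)$.

**Lemma 4.2** *If $c\in\mathbf R$ and $c-f\notin\mathcal P_k$, then $\mathbf L_f(z)>c$ for some $z\in\mathbf{SL}^{[k]}$.*

**Proof.** Among all decompositions

$$f-c=\sum_Sh_S,\qquad h_S\in\mathcal Q_S, \tag{4.2}$$

choose one that minimizes the continuous function

$$\Phi=\sum_S\sum_x h_S^+(x)^2 .$$

A minimizer exists by compactness: a bound on $\Phi$ bounds all the values $h_S(x)$ from above, and (4.2) then bounds them from below. The minimum is positive, for otherwise $c-f=\sum_S(-h_S)\in\mathcal P_k$.

If a monomial $m$ lies in $\mathcal Q_S$ and in $\mathcal Q_T$, with $S\ne T$, we may add $tm$ to $h_S$ and subtract it from $h_T$. The derivative of $\Phi$ with respect to $t$ must vanish at $t=0$. As $(a^+)^2$ has derivative $2a^+$, this says that

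$$w(m)\stackrel{\rm def}{=}\sum_x h_S^+(x)\,m(x)$$

is the same for all $S$ with $m\in\mathcal Q_S$. Also $w(1)>0$, because $\Phi>0$.

Define $z$ by $z_i=w(x_i)/w(1)$ and $z_{ij}=w(x_ix_j)/w(1)$. Then, for every $S$,

$$w(1)\,\mathbf L_g(z)=\sum_x h_S^+(x)\,g(x)\qquad\text{for all } g\in\mathcal Q_S, \tag{4.3}$$

since this holds for monomials and both sides are linear in $g$. Taking $g\ge0$ in (4.3) shows that $z\in\mathbf{SL}^{[k]}$. Taking $g=h_S$ and summing over $S$ gives

$$w(1)\,\big(\mathbf L_f(z)-c\big)=\Phi>0 .$$

□

**Proof of Theorem 4.1.** Let $p$ be linear, with $p-f\in\mathcal P_k$. For a point $z$ attaining the maximum in (4.1),

$$L_k=\mathbf L_f(z)\le\mathbf L_p(z)\le\max_xp(x),$$

where the last step holds because $(z_1,\dots,z_n)\in[0,1]^n$. In view of Remark 3.1, no feasible solution of (2.1) or (3.1) has a value below $L_k$. On the other hand, Lemma 4.2 with $c=L_k$ forces $L_k-f\in\mathcal P_k$. So the constant $L_k$ is feasible, and hence optimal, for both problems. □

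**Example 4.1** Let $n=3$, $k=2$ and $f=x_1+x_2+x_3-x_1x_2-x_1x_3-x_2x_3$. Split $f-c$ into the three pieces

$$h_{ij}=\tfrac12(x_i+x_j)-x_ix_j-\tfrac c3 .$$

For $c=\frac32$ no piece takes a positive value, so $C_2\le\frac32$. For $c=1$ the function $h_{ij}^+$ equals $\frac16$ when $x_i\ne x_j$, and $0$ otherwise. The three pieces agree on $w(1)=\frac23$ and $w(x_i)=\frac13$, and give $w(x_ix_j)=0$. The resulting point, $z_i=\frac12$, $z_{ij}=0$, has value $\frac32$. Hence $C_2=M_2=L_2=\frac32$, whereas $\max_xf(x)=1$.

## 5 Computation of the bounds

In [1] the basis of $\mathcal P_k$ also serves to express the bounds as linear programs. The proof of Lemma 4.2 gives such a program without a basis. It is of the moment-matching type considered in [5].

**Corollary 5.1** *For $2\le k\le n$, the common value $C_k=M_k=L_k$ is the maximum of $\mathbf L_f(z)$ over the points $z$ for which there are vectors $\mu_S\ge0$, indexed by $\{0,1\}^S$, with*

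$$\mathbf L_m(z)=\sum_{u\in\{0,1\}^S}\mu_S(u)\,m(u)\qquad\text{for all $S$ and all monomials } m\in\mathcal Q_S. \tag{5.1}$$

**Proof.** By linearity, (5.1) extends to all functions in $\mathcal Q_S$, so every feasible $z$ lies in $\mathbf{SL}^{[k]}$ and has value at most $L_k$. For any $c<C_k$, the point built in Lemma 4.2 has value greater than $c$. By (4.3) it satisfies (5.1), with $\mu_S=2^{n-k}h_S^+/w(1)$. Finally, taking $m=1$ shows that each $\mu_S$ is a probability vector, so the feasible set is compact and the maximum is attained. □

This program has $2^k\binom nk$ variables besides $z$. Its size is therefore polynomial in $n$ for each fixed $k$.
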